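# A curvature threshold for lower-bounding by convex quadratic cuts in linearly constrained semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zingler and Mitsos strengthen adaptive discretization by cuts that are convex quadratic when the semi-infinite constraint is affine in the upper-level variables. Their superlinear convergence result requires a lower-level Hessian that is independent of these variables. We study what can be achieved without this requirement by arbitrary convex quadratic cuts that retain all feasible points, with any number of auxiliary variables. We assume a smooth, possibly nonconvex objective, smooth affine constraints indexed by a polytope, and a unique nondegenerate solution in the interior of a compact convex host set. The answer depends on a number $\omega$, obtained by evaluating the lower-level Hessians in the second-order optimality condition at the least favorable point of a face of the feasible set. If $\omega>0$, finitely many cuts with at most three inequalities each give an exact lower bound. If $\omega<0$ and $k$ is large, the best gap obtainable from $k$ cuts with $s$ inequalities each lies between $\exp(-Kks2^s)$ and $\exp(-ck2^{s/2})$, with problem-dependent constants $c,K>0$. In this case, no method that adds a bounded number of such cuts of bounded size per iteration converges superlinearly, and the least total number of inequalities giving gap $\varepsilon$ is $\Theta(\log\log(1/\varepsilon))$. The case $\omega=0$ is left open.

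**KEYWORDS** Semi-infinite optimization; convex quadratic relaxation; extended formulation; convergence rate

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 90C34; 90C26; 90C20

## 1. Introduction

We study lower bounds on the global optimal value $f^*$ of the semi-infinite program

$$
\min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le 0,\quad\forall\,y\in\mathcal Y. \tag{SIP}
$$

We call $x$ the upper-level and $y$ the lower-level variables, and denote the feasible set by $\mathcal M$. See [1] for background and applications.

The adaptive discretization method of Blankenship and Falk [2] obtains lower bounds by keeping finitely many of the constraints. After solving this relaxation, it adds the constraint belonging to a solution of the lower-level problem

$$
\max_{y\in\mathcal Y}\ g(x,y). \tag{LLP}
$$

Zingler and Mitsos [3] replace the added constraint by a stronger one, derived from a concave quadratic underestimator of $g(x,\cdot)$. Their subproblems are valid relaxations. When $g$ is affine in $x$, each discretization point contributes a bounded number of linear and convex quadratic constraints. They give a superlinear convergence result whose hypotheses include that the Hessian of $g$ with respect to $y$ does not depend on $x$.

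One could hope to remove this hypothesis by better Hessian enclosures, better boxes, better discretization points, or a different convex quadratic formulation. In this manuscript, we show that no combination of these suffices in general. Except for a borderline case, we also characterize the nondegenerate problems on which the obstruction occurs. We work in the following setting.

**Assumption 1.1:** The set $\mathcal X\subset\mathbb R^{n_x}$ is compact and convex, and $\mathcal Y\subset\mathbb R^{n_y}$ is a nonempty polytope given by $n_b$ inequalities. The constraint has the form $g(x,y)=a(y)^Tx+b(y)$. The function $f$ is twice continuously differentiable near $\mathcal X$, and $a,b$ are twice continuously differentiable near $\mathcal Y$.

Thus $\mathcal M$ is convex, while $f$ need not be. We also require the solution to be nondegenerate.

**Assumption 1.2:** Problem (SIP) has a unique global solution $x^*$, which lies in the interior of $\mathcal X$. Moreover:

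- The Reduction Ansatz (Definition A.1) holds at $x^*$, with active points $y^1,\dots,y^p$, $p\ge1$.
- The vectors $a(y^j)$ are linearly independent, and $Df(x^*)^T+\sum_j\pi_ja(y^j)=0$ with all $\pi_j>0$.
- The solution has order two: for some $L>0$, all $x\in\mathcal M$ near $x^*$ satisfy $f(x)\ge f^*+L\|x-x^*\|^2$.

Both assumptions are in force throughout. We use calligraphic letters for sets and $\|\cdot\|$ for the Euclidean norm. The symbols $D_i$ and $D_{i,j}$ denote derivatives with respect to the indicated arguments. Constants may depend on the problem, but never on the number or size of the cuts.

In Section 2, we review earlier work, define the class of relaxations, and state the main result. Section 3 proves the limit on the convergence rate. Section 4 constructs the relaxations that complement it, and Section 5 concludes. Quoted results are stated in the appendix.

## 2. Lower-bounding with convex quadratic cuts

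Still [4] bounds the error of a discretization in terms of its mesh size. Seidel and Küfer [5] give an example on which the method of [2] converges only linearly. They obtain quadratic convergence from sensitivity information, but their subproblems need not be relaxations. Djelassi [6] obtains valid relaxations from sensitivity information, at the price of nonconvex constraints.

Turan, Jäschke and Kannan [7] instead optimize the discretization points. As they note, $n_x$ well-chosen points give an exact bound for a convex problem with a Slater point. Slow convergence of a particular rule for choosing points therefore says little about the best possible relaxation.

The constraint added in [3] for a point $y^d$ and a box $\bar{\mathcal Y}^d$ is

$$
g(x,y^d)+\max_{y^d+u\in\mathcal Y\cap\bar{\mathcal Y}^d}\Big[D_2g(x,y^d)u-\tfrac12u^TB^du\Big]\le0, \tag{1}
$$

where $B^d$ is a constant positive semidefinite matrix. This extends a constraint of Okuno et al. [8], in which $B^d$ is a multiple of the identity. Quadratic programming duality turns (1) into convex constraints with auxiliary variables. We allow every formulation of this general kind.

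### 2.1. Cuts and their size

**Definition 2.1:** A *convex quadratic set of size $s$* is a set

$$
\mathcal C=\{x\mid \exists z:\ E(x,z)=0,\ \ q_i(x,z)\le0,\ i=1,\dots,s\},
$$

where $E$ is an affine map and each $q_i$ is a convex polynomial of degree at most two. The number of auxiliary variables and the number of equations are finite but unrestricted. Such a set is a *cut* if $\mathcal M\subseteq\mathcal C$.

Given cuts $\mathcal C_1,\dots,\mathcal C_k$, each with its own auxiliary variables, consider

$$
\min\ f(x)\quad\text{s.t.}\quad x\in\mathcal X\cap\mathcal C_1\cap\dots\cap\mathcal C_k. \tag{LBP-CQ}
$$

Cuts are closed by Theorem A.2, so the minimum is attained. The *gap* is $f^*$ minus this minimum. We write $\varepsilon(k,s)$ for the infimum of the gap over all choices of at most $k$ cuts of size at most $s$.

An ordinary discretization point gives a cut of size one. The formulation of (1) in [3] is a cut of size at most $1+2(n_b+2n_y)$. A general cut may depend in any way on $f$, $g$ and $x^*$. It may not remove feasible points, so branching and bound tightening based on an objective cutoff are outside the model.

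### 2.2. The curvature criterion

Let $\mathcal T_j$ be the null space of the lower-level constraints active at $y^j$, and let $\mathcal T=\mathcal T_1\times\dots\times\mathcal T_p$. For $u=(u^1,\dots,u^p)\in\mathcal T$, define the following affine functions of $x$:

$$
h(x)=\sum_j\pi_jg(x,y^j),\qquad
h'_u(x)=\sum_j\pi_jD_2g(x,y^j)u^j,\qquad
h''_u(x)=\sum_j\pi_j(u^j)^TD_{2,2}g(x,y^j)u^j .
$$

Note that $h(x)=-Df(x^*)(x-x^*)$. The face of $\mathcal M$ exposed by $h$ and the critical subspace are

$$
\mathcal F=\{x\in\mathcal M\mid h(x)=0\},\qquad
\mathcal V=\{v\mid a(y^j)^Tv=0,\ j=1,\dots,p\}.
$$

For $x\in\mathcal F$, every $y^j$ solves (LLP) with value zero. Hence $h'_u(x)=0$ and $h''_u(x)\le0$ on $\mathcal F$. For $x\in\mathcal F$ and $v\in\mathcal V$, put

$$
W(x,v)=v^TD^2f(x^*)v+\sup_{u\in\mathcal T}\big[2h'_u(x^*+v)+h''_u(x)\big]\in\mathbb R\cup\{+\infty\}. \tag{2}
$$

For $x=x^*$, this is the quadratic form in the usual second-order optimality condition. For other $x$, only the point at which the lower-level Hessians are evaluated changes. We define

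$$
\omega=\inf\{W(x,v)\mid x\in\mathcal F,\ v\in\mathcal V,\ \|v\|=1\},
$$

with $\omega=+\infty$ if $\mathcal V=\{0\}$.

**Theorem 2.1:** *Let Assumptions 1.1 and 1.2 hold.*

*(a) If $\omega>0$, finitely many cuts of size at most three give gap zero.*

*(b) If $\omega<0$, there are $c,K,k_0>0$ such that*

$$
\exp(-Kks2^s)\ \le\ \varepsilon(k,s)\ \le\ \exp(-ck2^{s/2}),\qquad\forall\,k\ge k_0,\ s\ge1.
$$

*(c) If $\omega<0$, the least total size of cuts giving gap at most $\varepsilon$ is $\Theta(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*The upper bounds in (b) and (c) are achieved with linear constraints alone.*

The proof is completed at the end of Section 4. The following example shows that a bound on a variable can decide between the two cases even when it is inactive at the solution.

**Example 2.1:** Let $2<R\le4$, $\mathcal X=[1,R]\times[-1,1]^2$, $\mathcal Y=[-1,1]$, and

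$$
f(x)=x_3+(x_1-2)^2-\tfrac13x_2^2,\qquad g(x,y)=-x_1y^2+2x_2y-x_3 .
$$

The lower level is strictly concave, with solution $x_2/x_1$. Hence $\mathcal M=\{x\in\mathcal X\mid x_2^2\le x_1x_3\}$. Put $x^*=(2,0,0)$. Feasible points with $x_1\le5/2$ satisfy

$$
f(x)\ge(x_1-2)^2+\tfrac16x_3\ge\tfrac1{21}\|x-x^*\|^2.
$$

All other feasible points satisfy $f(x)\ge\frac14-\frac1{12}$. Assumption 1.2 therefore holds with $y^1=0$ and $\pi_1=1$. We obtain

$$
\mathcal F=[1,R]\times\{0\}^2,\qquad W(x,v)=2v_1^2+\Big(\frac2{x_1}-\frac23\Big)v_2^2,\qquad \omega=\frac2R-\frac23 .
$$

For $R\le3$, the single cut $x_2^2\le3x_3$ gives gap zero. For every $R>3$, parts (b) and (c) of Theorem 2.1 apply. In contrast, one second-order cone constraint describes $\mathcal M$ within $\mathcal X$ for every $R$.

We collect the consequences of nondegeneracy needed later.

**Lemma 2.1:** *Let $\hat x=(1-t)x^*+t\tilde x$ with $\tilde x\in\mathcal F$ and $0\le t<1$.*

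*(a) There are $\check x\in\mathcal M$ and $\theta\in(0,1)$ with $x^*=(1-\theta)\check x+\theta\hat x$.*

*(b) For every $v\in\mathcal V$ and $\eta>0$, there is a vector $w$ such that $\hat x+rv+r^2w\in\mathcal M$ for all small $r\ge0$ and*

$$
v^TD^2f(x^*)v+2Df(x^*)w=W(\hat x,v)+\eta .
$$

*(c) Every unit vector $v\in\mathcal V$ satisfies $W(x^*,v)\ge2L$. Moreover, some $x^\circ\in\mathcal X$ satisfies $\max_{y\in\mathcal Y}g(x^\circ,y)<0$.*

**Proof:** (a) At both $x^*$ and $\hat x$, the point $y^j$ is stationary for $g(x,\cdot)$ on $y^j+\mathcal T_j$, with value zero. Since $g$ is affine in $x$, the same holds at $\check x=x^*-t'(\hat x-x^*)$. By Theorem A.1, $\check x$ is feasible for small $t'>0$. Take $\theta=t'/(1+t')$.

(b) We have $g(\hat x,\cdot)\le(1-t)g(x^*,\cdot)$ on $\mathcal Y$, so the active points at $\hat x$ are exactly $y^1,\dots,y^p$. The lower-level multipliers and Hessians at $\hat x$ are convex combinations of those at $x^*$ and $\tilde x$, with positive weight on the former. Thus the Reduction Ansatz holds at $\hat x$, which is interior to $\mathcal X$. Theorem A.1 gives

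$$
\varphi_j(\hat x+rv+r^2w)=r^2\big(a(y^j)^Tw+\tfrac12m_j\big)+o(r^2),
$$

where

$$
m_j=\max_{u\in\mathcal T_j}\big[2v^TDa(y^j)u+u^TD_{2,2}g(\hat x,y^j)u\big].
$$

By linear independence, we can choose $w$ with $2a(y^j)^Tw=-m_j-\eta/\sum_i\pi_i$ for all $j$. The arc is then feasible for small $r$, and $2Df(x^*)w=\sum_j\pi_jm_j+\eta$. Since $v^TDa(y^j)u=D_2g(x^*+v,y^j)u$ for $u\in\mathcal T_j$, the sum $\sum_j\pi_jm_j$ is the supremum in (2).

(c) Apply (b) with $t=0$. Quadratic growth along the arc gives $W(x^*,v)+\eta\ge2L$ for every $\eta>0$. For the second claim, take a short step from $x^*$ in a direction $w$ with $a(y^j)^Tw=-1$ for all $j$, and use Theorem A.1. ■

**Remark 2.1:** If $D_{2,2}g$ is independent of $x$, then $W(x,v)=W(x^*,v)$, so $\omega\ge2L$. In our setting, the Hessian hypothesis of [3] is therefore a special case of $\omega>0$. Taking $u=0$ in (2) shows that $\omega<0$ requires a nonconvex objective.

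### 2.3. Comparison with other size bounds

Ben-Tal and Nemirovski [9] show that uniform $\varepsilon$-approximation of the three-dimensional second-order cone takes $\Theta(\log(1/\varepsilon))$ linear inequalities when auxiliary variables are allowed. Their lower bound, like that of Goemans [10], relies on a polyhedron having finitely many faces. A convex quadratic set can have infinitely many faces, and (LBP-CQ) only has to be accurate for one objective. The obstructions to conic representations of Fawzi [11] and Saunderson [12] do not apply either, since Example 2.1 has an exact second-order cone description.

Our proof pairs multipliers with slacks, following Yannakakis [13] and Gouveia, Parrilo and Thomas [14]. The additional ingredient is that a quadratic function has the same second derivative everywhere. Our polyhedral construction adapts the folding idea of [9], in the form of the reflection relations of Kaibel and Pashkovich [15], to a geometric grid. A threshold on second-order accuracy also appears in the cluster problem of branch-and-bound [16], where it concerns a given bounding scheme.

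## 3. Convergence

In this section, we prove the lower bound on the gap. We first record the form of a supporting inequality. For a set as in Definition 2.1, let $\mathcal S$ be the set of feasible pairs $\zeta=(x,z)$. We call $\zeta\in\mathcal S$ a *lift* of $x$, and write $Q_i$ for the homogeneous quadratic part of $q_i$.

**Lemma 3.1:** *Let $\ell$ be an affine function that is nonnegative on $\mathcal C$ and vanishes at a point with lift $\bar\zeta$. There is $\lambda\in\mathbb R^s_+$ with $\lambda_iq_i(\bar\zeta)=0$ for all $i$ and*

$$
\ell(x)=\sum_{i=1}^s\lambda_i\big[-q_i(\zeta)+Q_i(\zeta-\bar\zeta)\big],\qquad\forall\,\zeta=(x,z)\in\mathcal S. \tag{3}
$$

**Proof:** Work in the affine hull of $\mathcal S$. A polynomial $q_i$ that vanishes on $\mathcal S$ vanishes on this hull. Drop such constraints and set their multipliers to zero. Each remaining constraint is strict at some point of $\mathcal S$, and the average of these points is a Slater point.

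Hence there are complementary multipliers $\lambda\ge0$ such that $\bar\zeta$ minimizes $\ell+\sum_i\lambda_iq_i$ over the hull, with value zero. On the hull, this quadratic function therefore equals $\sum_i\lambda_iQ_i(\zeta-\bar\zeta)$. ■

The next lemma takes the place of counting faces. Its proof is an approximate version of the support reduction used for Carathéodory's theorem.

**Lemma 3.2:** *Let $0<\nu<1$ and $\Lambda=1+4/\nu$. Suppose that $\lambda^j,\sigma^j\in\mathbb R^s_+$, $j=1,\dots,N$, satisfy*

$$
\langle\lambda^j,\sigma^j\rangle\le1-\nu,\qquad
|\langle\lambda^l,\sigma^j\rangle-1|\le\tfrac12\nu\Lambda^{-s}\quad\text{for } l>j.
$$

*Then $N\le2^s$.*

**Proof:** Put $e_m=\frac12\nu\Lambda^{-m}$. Call a vector $\mu\in\mathbb R^s_+$ with $m$ nonzero entries *$j$-admissible* if

$$
\langle\lambda^j,\mu\rangle\le1-\nu,\qquad|\langle\lambda^l,\mu\rangle-1|\le e_m\quad\text{for all } l>j.
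$$

The vector $\sigma^j$ is $j$-admissible. Choose a $j$-admissible vector $\mu^j$ with the fewest nonzero entries. It suffices to show that the supports of $\mu^1,\dots,\mu^N$ are distinct.

Suppose that $\mu^i$ and $\mu^j$, with $i<j$, have the same support, of size $m$. The difference $d=\mu^i-\mu^j$ satisfies

$$
\langle\lambda^j,d\rangle\ge(1-e_m)-(1-\nu)\ge\nu/2.
$$

In particular, $d$ has a positive entry. Let $t>0$ be maximal with $\mu=\mu^j-td\ge0$. Then $\mu$ has at most $m-1$ nonzero entries. From

$$
0\le\langle\lambda^j,\mu\rangle\le1-\nu-t\nu/2
$$

we obtain $t\le2/\nu$. Since $\mu=(1+t)\mu^j-t\mu^i$, every $l>j$ satisfies

$$
|\langle\lambda^l,\mu\rangle-1|\le(1+2t)e_m\le e_{m-1}.
$$

Thus $\mu$ is $j$-admissible, which contradicts the choice of $\mu^j$. ■

We now prove the central estimate, which concerns three dimensions only. A convex set containing the origin and the parabola $(1,r,r^2)$ contains the more strongly curved parabola $(\theta,r,r^2/\theta)$. A convex quadratic set must also contain almost the original parabola in this section, except on a limited range of scales.

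**Proposition 3.1:** *Let $0<\theta<1$ and $1<\kappa<1/\theta$. There is a constant $K_0$, depending only on $\theta$ and $\kappa$, with the following property. If $\mathcal C\subseteq\mathbb R^3$ is a convex quadratic set of size $s$ containing the origin and all points $(1,r,r^2)$, $0\le r\le1$, then*

$$
\mathcal B=\{r\in(0,1]\mid(\theta,r,\kappa r^2)\notin\mathcal C\}
\quad\text{satisfies}\quad
\int_{\mathcal B}\frac{dr}r\le K_0(s+1)2^s .
$$

**Proof:** The set $\mathcal C$ is closed by Theorem A.2, so $\mathcal B$ is measurable. Put

$$
\nu=\frac{\theta(1-1/\kappa)}{2(1-\theta)}\in(0,\tfrac12),\qquad\Lambda=1+\frac4\nu,\qquad\chi=\frac{\theta\nu}{12}\Lambda^{-s}.
$$

Define the convex function $\Psi(\xi_1,\xi_2)=\inf\{\xi_3\mid\xi\in\mathcal C\}$ and let $\psi(r)=\Psi(\theta,r)$. By convexity, the domain of $\Psi$ contains the triangle $0\le\xi_2\le\xi_1\le1$, and $(\theta,r,r^2/\theta)\in\mathcal C$ for $0\le r\le\theta$. Hence

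$$
\psi(r)\le r^2/\theta\quad\text{on }[0,\theta],\qquad\psi(r)>\kappa r^2\quad\text{on }\mathcal B\cap(0,\theta). \tag{4}
$$

We may assume that $\mathcal B\cap(0,\theta)$ is nonempty. Then $\Psi$ is finite at an interior point of the triangle. It is therefore finite, continuous and subdifferentiable on the whole interior.

Call $r\in(0,\theta)$ *critical* if

$$
\psi(r)>\kappa r^2\quad\text{and}\quad r\psi'_+(r)\le(2+\nu)\psi(r),
$$

where $\psi'_+$ is the right derivative.

*Step 1: every small element of $\mathcal B$ is close to a critical number.* Let $r'\in\mathcal B$ with $r'\le\frac12\theta^{1+1/\nu}$, and let $r$ maximize $\psi(r)r^{-2-\nu}$ on $[r',\theta/2]$. By (4),

$$
1/\theta\ge\psi(r)/r^2>\kappa(r/r')^\nu.
$$

Thus $\psi(r)>\kappa r^2$ and $r<\theta^{-1/\nu}r'\le\theta/2$. The maximized function has a nonpositive right derivative at $r$, so $r$ is critical. Also, $r'\in(\theta^{1/\nu}r,r]$.

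*Step 2: the supporting inequality at a critical number.* Let $r$ be critical and let $(-\alpha,\beta)$ be a subgradient of $\Psi$ at $(\theta,r)$. The function

$$
\ell(\xi)=\xi_3-\psi(r)+\alpha(\xi_1-\theta)-\beta(\xi_2-r)
$$

is nonnegative on $\mathcal C$ and vanishes at $(\theta,r,\psi(r))\in\mathcal C$. Evaluating it at $(\theta,0,0)$ and using $\beta\le\psi'_+(r)$ gives

$$
\psi(r)\le\beta r\le(2+\nu)\psi(r). \tag{5}
$$

Evaluating it at $(1,r,r^2)$ gives $\alpha(1-\theta)\ge\psi(r)-r^2\ge(1-1/\kappa)\psi(r)$. Thus $\alpha\theta\ge2\nu\psi(r)$, and

$$
\ell(0)=\beta r-\psi(r)-\alpha\theta\le(1-\nu)\psi(r). \tag{6}
$$

*Step 3: there are few well-separated critical numbers.* Let $r_1,\dots,r_N$ be critical, with $r_{j+1}\le\chi r_j$. We claim that $N\le2^s$.

Write $\psi_j=\psi(r_j)$ and $\xi^j=(\theta,r_j,\psi_j)$, and let $\ell_j,\beta_j$ be as in Step 2. Choose lifts $\zeta^j$ of $\xi^j$ and a lift $\zeta^0$ of the origin. Let $\lambda^j$ be the multipliers from Lemma 3.1 for $\ell_j$ and $\zeta^j$. Define nonnegative vectors $\sigma^j$ and seminorms $|\cdot|_j$ by

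$$
\sigma^j_i=\frac{-q_i(\zeta^j)+Q_i(\zeta^j-\zeta^0)}{\psi_j},\qquad|\zeta|_j^2=\sum_i\lambda^j_iQ_i(\zeta).
$$

By (3), every lift $\zeta$ of a point $\xi\in\mathcal C$ satisfies

$$
|\zeta-\zeta^j|_j^2\le\ell_j(\xi). \tag{7}
$$

Complementarity, (7) and (6) give

$$
\langle\lambda^j,\sigma^j\rangle=|\zeta^j-\zeta^0|_j^2/\psi_j\le1-\nu. \tag{8}
$$

Now let $l>j$. Then $\ell_l(\xi^j)=\psi_j-\psi_l-\beta_l(r_j-r_l)$, which by (5) lies between $\psi_j-\beta_lr_j$ and $\psi_j$. From (4) and (5) we have $\psi_l\le r_l^2/\theta$ and $\beta_l\le3r_l/\theta$. Since $r_l\le\chi r_j$ and $r_j^2\le\psi_j$, it follows that

$$
(1-3\chi/\theta)\psi_j\le\ell_l(\xi^j)\le\psi_j,\qquad\psi_l\le\chi^2\psi_j/\theta. \tag{9}
$$

Applying (3) to $\ell_l$ at $\zeta^j$ yields

$$
\psi_j\langle\lambda^l,\sigma^j\rangle-\ell_l(\xi^j)=|\zeta^j-\zeta^0|_l^2-|\zeta^j-\zeta^l|_l^2. \tag{10}
$$

By (7), (9) and (6), we have $|\zeta^j-\zeta^l|_l^2\le\psi_j$ and $|\zeta^l-\zeta^0|_l^2\le\psi_l$. The Cauchy–Schwarz inequality therefore bounds the absolute value of (10) by

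$$
2\sqrt{\psi_j\psi_l}+\psi_l\le3\chi\psi_j/\theta .
$$

Together with (9), this gives

$$
|\langle\lambda^l,\sigma^j\rangle-1|\le6\chi/\theta=\tfrac12\nu\Lambda^{-s}.
$$

In view of (8), Lemma 3.2 proves the claim.

*Step 4: covering.* Take a sequence as in Step 3 of maximal length. Every critical number lies in some interval $(\chi r_j,r_j/\chi)$, since otherwise it could be inserted into the sequence. By Step 1, $\mathcal B$ is covered by $[\frac12\theta^{1+1/\nu},1]$ and at most $2^s$ intervals $(\theta^{1/\nu}\chi r_j,r_j/\chi)$. Hence

$$
\int_{\mathcal B}\frac{dr}r\le\log\big(2\theta^{-1-1/\nu}\big)+2^s\log\big(\theta^{-1/\nu}\chi^{-2}\big).
$$

The result follows because $\log(1/\chi)$ is affine in $s$. ■

We apply the proposition to a feasible arc that becomes a descent arc when it is moved along $\mathcal F$ to $x^*$.

**Theorem 3.1:** *Let Assumptions 1.1 and 1.2 hold, and let $\omega<0$. There are $c_1,K_1>0$ such that every problem (LBP-CQ) with cuts of sizes $s_1,\dots,s_k$ has gap at least*

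$$
c_1\exp\Big(-K_1\sum_{i=1}^k(s_i+1)2^{s_i}\Big).
$$

**Proof:** Choose $\tilde x\in\mathcal F$ and $v\in\mathcal V$ with $W(\tilde x,v)<0$. The function $W(\cdot,v)$ is convex and finite at $x^*$. Hence $W(\hat x,v)<0$ for $\hat x=(1-t)x^*+t\tilde x$ and some $t<1$ close to one.

Take $\check x$, $\theta$ and $w$ from Lemma 2.1, with $\eta$ so small that

$$
v^TD^2f(x^*)v+2Df(x^*)w<0 .
$$

After replacing $(v,w)$ by $(r_0v,r_0^2w)$ for a small $r_0>0$, the arc $\hat x+rv+r^2w$ is feasible for all $r\in[0,1]$. Choose $\kappa\in(1,1/\theta)$ so that the strict inequality persists with $\kappa w$ in place of $w$. Since $Df(x^*)v=0$, there are $\gamma>0$ and $\bar r\in(0,1]$ such that

$$
x(r):=x^*+rv+\kappa r^2w\in\mathcal X,\qquad f(x(r))\le f^*-\gamma r^2,\qquad0<r\le\bar r. \tag{11}
$$

Consider the affine map

$$
\Phi(\xi)=\check x+\xi_1(\hat x-\check x)+\xi_2v+\xi_3w.
$$

It sends the origin and the points $(1,r,r^2)$, $0\le r\le1$, into $\mathcal M$, and it sends $(\theta,r,\kappa r^2)$ to $x(r)$. Each $\Phi^{-1}(\mathcal C_i)$ is thus a convex quadratic set of size $s_i$ to which Proposition 3.1 applies. Let $\mathcal B_i$ be the corresponding set of excluded values of $r$.

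Let $\varepsilon$ be the gap and suppose that $\varepsilon<\gamma\bar r^2$. By (11), every $x(r)$ with $\sqrt{\varepsilon/\gamma}<r\le\bar r$ is excluded by some cut. The sets $\mathcal B_i$ therefore cover this interval, and

$$
\int_{\sqrt{\varepsilon/\gamma}}^{\bar r}\frac{dr}r\le K_0\sum_i(s_i+1)2^{s_i}.
$$

This proves the theorem with $c_1=\gamma\bar r^2$ and $K_1=2K_0$. ■

**Corollary 3.1:** *Under the assumptions of Theorem 3.1, consider a method whose $k$th iterate $x^k$ globally solves a problem (LBP-CQ) with $O(k)$ cuts of bounded size. There are $c_2>0$ and $\varrho\in(0,1)$ such that each of*

$$
f^*-f(x^k),\qquad\|x^k-x^*\|,\qquad\max_{y\in\mathcal Y}g(x^k,y)
$$

*is at least $c_2\varrho^k$ for all $k$.*

**Proof:** The first bound is Theorem 3.1, and the second follows from Lipschitz continuity of $f$. For the third, let $G>0$ be the violation at $x^k$ and let $G^\circ=-\max_yg(x^\circ,y)>0$, with $x^\circ$ from Lemma 2.1. The point $(G^\circ x^k+Gx^\circ)/(G^\circ+G)$ is feasible and lies within $O(G)$ of $x^k$. Hence $f^*-f(x^k)=O(G)$. ■

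The corollary allows all cuts to be rebuilt in every iteration. In particular, it covers Algorithm 1 of [3] with any choice of points, boxes and valid matrices $B^d$.

**Remark 3.1:** Zingler and Mitsos report weak performance on problems with wide variable bounds and large feasible but suboptimal regions. They suggest using disjunctions to localize the cuts in $x$ [3, Section 4]. Example 2.1 shows that such regions can prevent superlinear convergence even with exact Hessian bounds. Localization does remove the obstruction near the solution. Indeed, $W$ is lower semicontinuous, so Lemma 2.1(c) and compactness give $\omega>0$ when $\mathcal X$ is replaced by a sufficiently small box centered at $x^*$.

## 4. Construction of relaxations

Both constructions in this section use inequalities of the form

$$
h(x)+\tau h'_u(x)-\tfrac12\tau^2B_u(x)\le0, \tag{12}
$$

where $u\in\mathcal T$, $\tau\ge0$, and $B_u$ is a scalar affine function.

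Their validity rests on Taylor's theorem and uniform continuity of $D_{2,2}g$. For every $u\in\mathcal T$ and $\eta>0$, there is $\delta>0$ such that, for all $0\le\tau\le\delta$, the points $y^j+\tau u^j$ lie in $\mathcal Y$ and

$$
h(x)+\tau h'_u(x)+\tfrac12\tau^2\big(h''_u(x)-\eta\big)\le\sum_j\pi_jg(x,y^j+\tau u^j),\qquad\forall\,x\in\mathcal X. \tag{13}
$$

The right-hand side is nonpositive on $\mathcal M$. The next lemma shows that it suffices to impose (12) on a geometric grid.

**Lemma 4.1:** *Let $\delta>0$, let $\mathcal U\subset\mathcal T$ be finite, and let affine functions $B_u$, $u\in\mathcal U$, be given. Suppose that for every unit vector $v\in\mathcal V$ some $u\in\mathcal U$ satisfies*

$$
v^TD^2f(x^*)v+2h'_u(x^*+v)-B_u(x^*)>0. \tag{14}
$$

*Then there are $\rho\in(0,1)$ and a finite set $\mathcal Y^0\subseteq\mathcal Y$ with the following property for every $N\ge1$. If $x\in\mathcal X$ satisfies*

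- *$f(x)\le f^*$,*
- *$g(x,y)\le0$ for all $y\in\mathcal Y^0$, and*
- *inequality (12) for all $u\in\mathcal U$ and $\tau\in\{\delta,\delta\rho,\dots,\delta\rho^{N-1}\}$,*

*then $\|x-x^*\|<\delta\rho^{N-1}$.*

**Proof:** By compactness of the unit sphere of $\mathcal V$, we can choose $\rho<1$ such that for every unit $v\in\mathcal V$ some $u\in\mathcal U$ satisfies

$$
v^TD^2f(x^*)v+2th'_u(x^*+v)-t^2B_u(x^*)>0,\qquad\forall\,t\in[\rho,1]. \tag{15}
$$

Start with $\mathcal Y^0=\{y^1,\dots,y^p\}$. We first prove the claim for $\|x-x^*\|<r_0$, with some $r_0>0$ independent of $N$.

If no such $r_0$ exists, there are points $x^n$ satisfying the three conditions for some $N_n$, with $r_n=\|x^n-x^*\|\to0$ and $r_n\ge\delta\rho^{N_n-1}$. For large $n$, the grid contains a point $t_nr_n$ with $t_n\in[\rho,1]$. Pass to a subsequence with $t_n\to t$ and $(x^n-x^*)/r_n\to v$.

The first two conditions give $Df(x^*)v\le0$ and $a(y^j)^Tv\le0$ for all $j$. Since all $\pi_j$ are positive, $v\in\mathcal V$. Choose $u$ as in (15), and recall that $h'_u$ is affine with $h'_u(x^*)=0$. Using (12) with $\tau=t_nr_n$, we obtain

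$$
\begin{aligned}
0\ge f(x^n)-f^*&=-h(x^n)+\tfrac12r_n^2v^TD^2f(x^*)v+o(r_n^2)\\
&\ge\tfrac12r_n^2\big[v^TD^2f(x^*)v+2th'_u(x^*+v)-t^2B_u(x^*)\big]+o(r_n^2).
\end{aligned}
$$

This contradicts (15).

Finally, the compact set $\{x\in\mathcal X\mid f(x)\le f^*,\ \|x-x^*\|\ge r_0\}$ contains no feasible point. It is covered by finitely many open sets $\{x\mid g(x,y)>0\}$. Add the corresponding points $y$ to $\mathcal Y^0$. ■

### 4.1. Exact relaxations

When $\omega>0$, the functions $B_u$ can be taken constant. The resulting cuts have the form (1) for a single scalar lower-level variable, after aggregation over the active points.

**Theorem 4.1:** *Let Assumptions 1.1 and 1.2 hold, and let $\omega>0$. There are finitely many cuts of size at most three for which $x^*$ is the unique solution of (LBP-CQ).*

**Proof:** Fix a unit vector $v\in\mathcal V$. The bracket in (2) is affine in $x\in\mathcal F$ and concave in $u$. By Theorem A.3, there is $u\in\mathcal T$ with

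$$
v^TD^2f(x^*)v+2h'_u(x^*+v)+\min_{x\in\mathcal F}h''_u(x)>0.
$$

Thus (14) holds with a constant $B_u>\max_{\mathcal F}(-h''_u)\ge0$. Condition (14) is open in $v$, so a finite family $\mathcal U$ serves all unit vectors of $\mathcal V$.

Choose $\eta>0$ with $B_u+h''_u\ge2\eta$ on $\mathcal F$ for all $u\in\mathcal U$. At feasible points with $B_u+h''_u(x)>\eta$, inequality (12) follows from (13). The remaining feasible points form a compact set disjoint from $\mathcal F$. On this set, $h$ is bounded above by a negative constant, so (12) holds for all small $\tau$. Hence, for sufficiently small $\delta$, inequality (12) holds on $\mathcal M$ for all $u\in\mathcal U$ and $\tau\in[0,\delta]$.

For fixed $u$, requiring (12) for all $\tau\in[0,\delta]$ is equivalent to the existence of $\mu,z\in\mathbb R$ with

$$
h(x)+\delta\mu+\tfrac12B_uz^2\le0,\qquad h'_u(x)\le\mu+B_uz,\qquad\mu\ge0. \tag{16}
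$$

Indeed, the last two inequalities give $\tau h'_u(x)-\frac12B_u\tau^2\le\delta\mu+\frac12B_uz^2$. Equality holds when $\tau=z$ is the projection of $h'_u(x)/B_u$ onto $[0,\delta]$ and $\mu=\max\{0,h'_u(x)-B_u\delta\}$.

Thus (16) is a cut of size three. Take these cuts together with the ordinary cuts for $\mathcal Y^0$. Lemma 4.1 then applies for every $N$, so $x^*$ is the only point of the relaxation with $f(x)\le f^*$. ■

The active points and multipliers do not have to be known exactly.

**Proposition 4.1:** *In the construction of Theorem 4.1, $\delta$ can be chosen so that the following holds. Replace $y^j$ by $\tilde y^j\in y^j+\mathcal T_j$ and $\pi_j$ by $\tilde\pi_j$, keeping all other data fixed. If*

$$
e=\max_j\big(\|\tilde y^j-y^j\|+|\tilde\pi_j-\pi_j|\big)
$$

*is sufficiently small, the resulting sets are cuts and the gap is $O(e)$.*

**Proof:** For small $\delta$, estimate (13) with $\eta/2$ in place of $\eta$ holds uniformly for all small perturbations. The perturbed functions $h,h'_u,h''_u$ converge uniformly on $\mathcal X$ as $e\to0$. Both parts of the validity argument above therefore persist.

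Choose $\delta$ also so small that $x^\circ$ satisfies (12) strictly for all $\tau\in[0,\delta]$. Since $g$ and $D_2g$ are Lipschitz in $y$, a point of the perturbed relaxation violates the original inequalities, that is, (12) and those for $\mathcal Y^0$, by $O(e)$. Moving it a distance $O(e)$ towards $x^\circ$ gives a point of the original relaxation, whose objective value is at least $f^*$. ■

Thus, when $\omega>0$, superlinearly convergent estimates of the active points and multipliers yield R-superlinearly convergent lower bounds with a fixed number of cuts, provided the estimated points lie on the correct faces of $\mathcal Y$.

### 4.2. Polyhedral relaxations of doubly logarithmic size

In general, $B_u$ has to depend on $x$. We then keep the finite grid of Lemma 4.1 and compress it by reflections, following the idea of [9, 15].

**Lemma 4.2:** *Let $\tau_0>0$, $\rho\in(0,1)$ and $n\ge0$. The set*

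$$
\mathcal P_n=\{(\alpha,\beta,\gamma)\mid\alpha\tau+\beta+\gamma/\tau\ge0\ \text{ for }\tau=\tau_0\rho^i,\ 0\le i<2^n\}
$$

*is the projection of a polyhedron with $2n+1$ inequalities.*

**Proof:** The case $n=0$ is immediate. For $n\ge1$, put $t=\tau_0^2\rho^{2^n-1}$. The map $\tau\mapsto t/\tau$ exchanges the two halves of the grid, and $\tau>t/\tau$ on the first half. We show that

$$
(\alpha,\beta,\gamma)\in\mathcal P_n\iff\exists z:\ z\ge0,\ \ z\ge\alpha-\gamma/t,\ \ (\alpha-z,\beta,\gamma+tz)\in\mathcal P_{n-1}.
$$

Write $P(\tau)=\alpha\tau+\beta+\gamma/\tau$. For $\tau$ in the first half, the modified coefficients give the value $P(\tau)-z(\tau-t/\tau)$. This value decreases in $z$. It equals $P(\tau)$ at $z=0$ and $P(t/\tau)$ at $z=\alpha-\gamma/t$. At the smallest allowed $z$, it therefore equals $\min\{P(\tau),P(t/\tau)\}$. This proves the equivalence, and the lemma follows by induction. ■

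**Theorem 4.2:** *Let Assumptions 1.1 and 1.2 hold, with any value of $\omega$. There are $c,k_0>0$ such that, for all $k\ge k_0$ and $s\ge1$, at most $k$ cuts with at most $s$ linear inequalities each give gap at most $\exp(-ck2^{s/2})$.*

**Proof:** By Lemma 2.1(c) and compactness, there are a nonempty finite set $\mathcal U$ and $\eta>0$ such that the hypothesis of Lemma 4.1 holds with $B_u=\eta-h''_u$. By (13), the inequalities (12) are valid on $\mathcal M$ for all $\tau\in[0,\delta]$ if $\delta$ is small.

Dividing (12) by $-\tau$ gives

$$
\tfrac12B_u(x)\tau-h'_u(x)-h(x)/\tau\ge0,
$$

whose three coefficients are affine in $x$. Put $n=\lfloor(s-1)/2\rfloor$. By Lemma 4.2, one cut of size at most $s$ imposes (12) for one $u$ at $2^n$ consecutive grid points. With $k$ cuts, we can therefore apply Lemma 4.1 with

$$
N=2^n\left\lfloor\frac{k-|\mathcal Y^0|}{|\mathcal U|}\right\rfloor\ge\frac{k2^{s/2}}{4|\mathcal U|},
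$$

where the inequality holds for all large $k$, independently of $s$. Every solution of the relaxation has objective value at most $f^*$, so it lies within $\delta\rho^{N-1}$ of $x^*$. Lipschitz continuity of $f$ gives the claim. ■

**Proof of Theorem 2.1:** Part (a) is Theorem 4.1. Part (b) follows from Theorems 3.1 and 4.2, after absorbing $c_1$ into $K$.

For (c), the intersection of cuts of total size $m$ is a single cut of size $m$. If its gap is at most $\varepsilon$, Theorem 3.1 gives $\log(c_1/\varepsilon)\le K_1(m+1)2^m$. Hence

$$
m\ge(1-o(1))\log_2\log(1/\varepsilon).
$$

Conversely, apply Theorem 4.2 with $k=\lceil k_0\rceil$ and $s=2\log_2\log(1/\varepsilon)+O(1)$. ■

**Remark 4.1:** By (13), each inequality (12) used in Theorem 4.2 is implied on $\mathcal X$ by the ordinary constraints at the $p$ points $y^j+\tau u^j$. Thus $O(\log(1/\varepsilon))$ well-placed discretization points give gap at most $\varepsilon$. When $\omega<0$, convex quadratic cuts of bounded size can save at most a constant factor over the best ordinary discretization.

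## 5. Conclusion

For nondegenerate problems with constraints affine in the upper-level variables, the strength of convex quadratic cuts depends on the lower-level curvature over an entire face of the feasible set. If the second-order condition holds strictly at every point of that face, a finite relaxation is exact. If it fails strictly somewhere, $k$ cuts of bounded size leave a gap of at least $\exp(-O(k))$. The Hessian hypothesis in [3] therefore cannot be dropped by any method that keeps the objective and adds a bounded number of valid convex quadratic cuts of bounded size per iteration.

To converge faster on these problems, a method has to leave this class. Possibilities include cuts of growing size, conic or nonconvex constraints, and localization in the upper-level variables.

Three questions remain. The borderline case $\omega=0$ is not decided by our argument. Our bounds on $\log(1/\varepsilon(k,s))$ leave a gap between $2^{s/2}$ and $s2^s$ in their dependence on the cut size. Finally, the relaxations of Section 4 use information about the solution and its face. They show what is attainable, but we have not given an adaptive algorithm that finds them.

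## Appendix

### A.1 Definitions and theorems from the literature

**Definition A.1 (Reduction Ansatz [17]):** The Reduction Ansatz holds at $\bar x\in\mathcal M$ if every $y\in\mathcal Y$ with $g(\bar x,y)=0$ satisfies the linear independence constraint qualification, strict complementarity, and the second-order sufficient condition for (LLP) at $\bar x$. For a polytope $\mathcal Y$, the last condition means that $D_{2,2}g(\bar x,y)$ is negative definite on the null space of the active constraints.

**Theorem A.1 (Local reduction [1, 17], specialized to Assumption 1.1):** *Suppose that the Reduction Ansatz holds at $\bar x\in\mathcal M$ and that there is at least one active point. Then there are finitely many active points $y^j$, with null spaces $\mathcal T_j$. For $x$ near $\bar x$, the restriction of $g(x,\cdot)$ to $y^j+\mathcal T_j$ has exactly one stationary point near $y^j$. Its value $\varphi_j(x)$ is twice continuously differentiable, and*

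$$
\max_{y\in\mathcal Y}g(x,y)=\max_j\varphi_j(x).
$$

*Moreover, $D\varphi_j(\bar x)=a(y^j)^T$ and*

$$
v^TD^2\varphi_j(\bar x)v=\max_{u\in\mathcal T_j}\big[2v^TDa(y^j)u+u^TD_{2,2}g(\bar x,y^j)u\big].
$$

**Theorem A.2 ([18]):** *The image under a linear map of a set defined by finitely many convex quadratic inequalities is closed.*

**Theorem A.3 (Special case of [19]):** *Let $\mathcal A$ and $\mathcal D$ be nonempty convex subsets of Euclidean spaces, with $\mathcal A$ compact. If $\phi:\mathcal A\times\mathcal D\to\mathbb R$ is continuous, convex in its first argument and concave in its second, then*

$$
\min_{x\in\mathcal A}\sup_{u\in\mathcal D}\phi(x,u)=\sup_{u\in\mathcal D}\min_{x\in\mathcal A}\phi(x,u).
$$
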